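\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{ntn}{Notation}[section]
\newtheorem{lemma}[ntn]{Lemma}
\newtheorem{theorem}[ntn]{Theorem}
\newtheorem{remark}[ntn]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iK}{\mathrm{iK}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wbar}{\overline{w}}

\allowdisplaybreaks

\begin{document}

\title{Instance-Optimal Queries for\\ Improvable Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a knapsack problem in which every weight is only known to lie in an interval, and $Q$ weights may be queried before a safe packing is chosen. The best choice of queries in hindsight is an improvable knapsack problem. How much of its optimum can be secured without hindsight, and by which strategy?

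We give an efficient polynomial-time approximation scheme. On every instance, it attains a $(1-\eps)$-fraction of the best competitive ratio that any randomized adaptive strategy has on that instance. It makes at most $Q$ queries and exceeds the capacity by a factor of at most $1+\eps$.
\end{abstract}

\section{Introduction}

We study a knapsack problem in which weights can be reduced by acquiring information. An item has to be packed with its largest possible weight unless it has been queried, and the number of queries is limited. If the answers were known beforehand, a query would simply be an improvement of unit cost. A strategy that does not know the answers is therefore compared with the optimum of an improvable knapsack problem.

This measure, the \emph{query competitiveness}, is due to Goerigk, Gupta, Ide, Sch\"obel and Sen \cite{queries}, who give lower and upper bounds in deterministic, randomized and average-case settings. The improvable problem itself is analyzed by Goerigk, Sabharwal, Sch\"obel and Sen \cite{improvable}. They close by asking how an algorithm for it can be turned into a competitive query algorithm.

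A guarantee that is uniform over all instances says little about this question. Querying $Q$ of the $n$ items at random secures a $Q/n$-fraction of the optimum, and this is best possible if no item fits without a query. On other instances the full optimum can be secured. We therefore compete with $\rho^*$, the best ratio that any strategy, however slow, attains \emph{on the given instance}. We are not aware of an earlier nontrivial approximation of this benchmark.

Several neighboring query models have been studied. In explorable uncertainty \cite{kahan}, one minimizes the number of queries needed to certify a solution. For knapsacks with uncertain profits, already the offline problem is $\Sigma_2^p$-complete \cite{schloeter}. In robust optimization with information discovery \cite{vayanos,chen}, the objective is the worst-case value rather than a ratio to hindsight.

If the uncertain data are independent with known distributions, non-adaptive strategies are often within a constant factor of adaptive ones \cite{guha,gupta}. Approximation schemes are known for adaptively probing for a maximum \cite{fu,segev} and, with enlarged capacity, for the stochastic knapsack problem \cite{bhalgat}. These results rely on independence. Our adversary may correlate the weights arbitrarily, and may make items light only to mislead the strategy.

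Closest in spirit are the competitive-ratio approximation schemes for online scheduling \cite{guenther}. They approach the best ratio of an entire problem, whereas our game is part of the input.

{\bf Contributions and outlook.} Table~\ref{tab:results} lists our guarantees, where $\iK(w)$ is the optimum in hindsight for the weights $w$. The main result is its first line (Theorem~\ref{thm:main}). The error is relative although $\rho^*$ may be as small as $1/n$, and both $\rho^*$ and $\iK(w)$ refer to the original capacity $B$.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c}
queries & capacity used & expected profit for every $w$\\[1mm]
\hline
 & & \\[-2ex]
 & $(1+\eps)B$ & $(1-\eps)\rho^*\,\iK(w)$\\
adaptive, unit costs & $B$ & $(1-\eps)\rho^*\,\iK(w)-p_{\max}$\\
 & $B$ & $(1/2-\eps)\rho^*\,\iK(w)$\\[1mm]
\hline
 & & \\[-2ex]
one round, arbitrary costs & $B$ & $\rho^*\,\iK(w)/23$
\end{tabular}
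\caption{Guarantees achieved in polynomial time for fixed $\eps>0$.}\label{tab:results}
\end{table}

The proof shows that most answers can be ignored. After one random sample, a strategy has to react to only $(\eps^{-1}\log\log n)^{O(1)}$ kinds of items. The remaining game is a linear program, and its separation problem is the improvable knapsack problem. This answers the question of \cite{improvable}.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:reduce} reduces it to instances with few item types, which are solved in Section~\ref{sec:scheme}. Section~\ref{sec:costs} treats arbitrary query costs, and Section~\ref{sec:conclusion} states what is left open.

\section{The Knapsack Problem with Queries}
\label{sec:problem}

An instance consists of $n\ge2$ items with profits $p_i>0$ and weight intervals $[l_i,u_i]$, $l_i\ge0$, a capacity $B$, and two integers $Q,C\ge1$. All data are rational. We scale to $B=1$, write $\infty$ for every weight above $1$, and assume $l_i\le1$. A \emph{scenario} is a vector $w$ with $l\le w\le u$. After querying a set $A$, the safe weights are $w^A_i=w_i$ for $i\in A$ and $w^A_i=u_i$ otherwise.

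The benchmark is the improvable knapsack problem with unit improvement costs and budget $C$, where $0\cdot\infty=0$:
\begin{align*}
\iK(w)=\max\ &\sum_{i=1}^n p_ix_i\\
\text{s.t. }&\sum_{i=1}^n u_i(x_i-y_i)+\sum_{i=1}^n w_iy_i\le1\\
&\sum_{i=1}^n y_i\le C\\
&y_i\le x_i,\quad x_i,y_i\in\{0,1\}&\forall i\in\{1,\ldots,n\}
\end{align*}
Items with $y_i=1$ are \emph{improved}, and we may assume $w_i<u_i$ for them. Query competitiveness is the case $C=Q$. The case $C=n$ compares with full information.

\begin{ntn}
\begin{itemize}
\item We write $p(X)=\sum_{i\in X}p_i$, $K_\beta(w)=\max\{p(X):w(X)\le\beta\}$ and $K=K_1$. Thus $\iK(w)=\max_{|A|\le C}K(w^A)$.
\item A \emph{strategy} queries a set $A$ of at most $Q$ items, one at a time, using random choices and the earlier answers. The scenario is fixed in advance.
\item A strategy is \emph{$(\rho,\beta)$-competitive} if $\E K_\beta(w^A)\ge\rho\,\iK(w)$ for all $w$. We omit $\beta$ if it is $1$.
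\item $\rho^*$ is the largest $\rho\le1$ for which a $\rho$-competitive strategy exists.
\end{itemize}
\end{ntn}

A strategy assigns to each history a distribution on finitely many moves, so $\rho^*$ is attained by compactness. Uniformly random queries give $\rho^*\ge\min\{1,Q/n\}\ge1/n$. If $K(u)=0$, the scenarios with a single finite weight show that they are optimal. We therefore assume $K(u)>0$ in Sections~\ref{sec:reduce} and~\ref{sec:scheme}.

\begin{remark}
An approximation scheme has to be adaptive. Let $Q=C=2$, and take profits $2,1,2,1$ with intervals $[\frac12,\infty]$, $[\frac12,\infty]$, $[1,\infty]$, $[1,1]$. Querying item $1$, and then item $2$ if $w_1$ is finite and item $3$ otherwise, is $1$-competitive. Suppose a non-adaptive strategy queries $\{1,2\}$ with probability $\alpha$. Its ratio is at most $(2+\alpha)/3$ for $w=(\frac12,\frac12,\infty,1)$ and at most $1-\alpha/2$ for $w=(\infty,\infty,1,1)$, hence at most $4/5$.
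\end{remark}

We use the dynamic program of \cite[Section~4.2]{improvable} in the following form.

\begin{lemma}\label{lem:dp}
Consider lists of options, each option having a nonnegative profit, weight and integer cost. There is an FPTAS for choosing one option per list so as to maximize profit, subject to a weight bound and a polynomially bounded cost budget. In particular, there are FPTASs for $K_\beta(w)$ and $\iK(w)$.
\end{lemma}
\begin{proof}
Guess the largest profit $p$ of a chosen option and discard larger ones. With $L$ lists, round profits down to multiples of $\eps p/L$. Tabulate the least weight for each prefix of the lists, total cost and total rounded profit.
\end{proof}

\section{Reduction to Few Item Types}
\label{sec:reduce}

From now on, $1/\delta$ is a sufficiently large integer, constants in $O(\cdot)$ are absolute, and $n$ is the number of items in the original input.

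We call a (possibly random) modification of an instance \emph{harmless} if it satisfies two conditions. First, it always retains a $(1-O(\delta))$-fraction of $\rho^*$. Second, for $\rho\ge1/(2n)$ and $\beta\ge1$, having $(\rho,\beta)$-competitive strategies for the modified instances yields, with polynomial overhead, a $((1-O(\delta))\rho,\beta)$-competitive strategy for the original one.

The first step uses the shifting idea of \cite{hochbaum}.

\begin{lemma}\label{lem:profits}
After a harmless modification, all profits are powers of $1+\delta$ and take $O(\delta^{-2}\log(n/\delta))$ values.
\end{lemma}
\begin{proof}
Scale the profits so that $\max\{p_i:u_i<\infty\}=1$, and let $M=n^2/\delta$. Draw $j$ uniformly from $\{1,\ldots,1/\delta\}$ and delete the items with profit in $(M^{j-1},M^j]$. They have $u_i=\infty$, so this only restricts the adversary and does not decrease $\rho^*$. Any fixed solution loses at most a $\delta$-fraction of its profit in expectation. Hence the deletion is harmless.

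Call the items with profit above $M^j$ \emph{huge}, and reset their profits to $M^j$. The other items have total profit at most $(\delta/n)M^j$. Let $\cA$ be $(\rho,\beta)$-competitive for the instance before or after this change. On the other instance, follow $\cA$, but report $\infty$ to it for every huge item.

If no huge item has finite weight, the guarantee is unchanged. Otherwise, let $i$ be huge with $w_i$ finite, and let $q_i$ be the probability that we query it. This is also the probability that $\cA$ queries $i$ when all \emph{other} huge items have weight $\infty$. In the instance of $\cA$, this gives $\rho p_i\le q_ip_i+(\delta/n)M^j$, so $q_i\ge\rho-\delta/n\ge(1-2\delta)\rho$. As $\iK(w)\ge M^j$, huge items carry a $(1-\delta)$-fraction of an optimal solution. Packing those among them that we queried shows that the change is harmless.

Finally, raise profits below $\delta/n$ to $\delta/n$, and round all profits up to powers of $1+\delta$. Every value $K_\beta(w^A)$ is at least $1$, so it changes by a factor of at most $(1+\delta)^2$.
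\end{proof}

The interval bounds cannot be rounded by value, because the benchmark has to respect the capacity exactly. We round them by rank, as in bin packing \cite{vega}. The \emph{graded partition} of a list cuts it into consecutive parts, where the part that follows the first $j$ elements has size $\max\{1,\lfloor\delta j\rfloor\}$ (the last part may be smaller). For $j\ge2/\delta$ this size lies in $[\delta j/2,\delta j]$. So a list of length $L\ge2$ has $O(\delta^{-1}\log L)$ parts, and for $x>0$, $Z\ge2$, only $O(\delta^{-1}\log Z)$ parts have size in $[x/Z,xZ]$.

A \emph{class} consists of all items with the same profit. Sort each class by nondecreasing $u_i$, and let $a$ be the largest number of its items that fit together with weights $u$. Split its first $a/\delta$ items (or all, if there are fewer) into \emph{groups} by the graded partition, and let $u_i^+$ be the largest upper bound in the group of $i$. The remaining items form one further group, with $u_i^+=\infty$.

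\begin{lemma}\label{lem:upper}
Replacing $u$ by $u^+$ is harmless, and $K(u^+)\ge(1-\delta)K(u)$.
\end{lemma}
\begin{proof}
For $w\le u$, let $w^+$ arise from $w$ by replacing each entry $w_i=u_i$ by $u_i^+$. We first show
\begin{equation}\label{eq:plus}
K(w^+)\ge(1-\delta)K(w).
\end{equation}
Let $X$ be optimal for $K(w)$ with the least sum of ranks, and call $i\in X$ \emph{plain} if $w_i=u_i$. Consider a class that has plain items, and let $j$ be their largest rank. All items of smaller rank belong to $X$, since they could replace the item of rank $j$. We can therefore afford to drop $\delta j$ items of this class.

If $j>a/\delta$, drop all plain items, of which there are at most $a$. Otherwise let $g=\lfloor\delta j\rfloor$. If $g\le1$, the plain items lie in singleton groups and keep their weights. If $g\ge2$, drop the $g$ plain items of largest rank (or all, if there are fewer). The $i$th and the $(i+g)$th plain item lie in different groups, so the new weight of the former is at most the old weight of the latter. This proves~\eqref{eq:plus}.

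Given a scenario $w$ of the new instance, run an optimal old strategy on the coordinatewise minimum $w'=\min\{w,u\}$. The new benchmark for $w$ is at most the old benchmark for $w'$, and the new safe weights are at most $((w')^A)^+$. By~\eqref{eq:plus}, a $(1-\delta)$-fraction of $\rho^*$ is retained. Conversely, every old scenario is a new scenario. Its benchmark retains a $(1-\delta)$-fraction by~\eqref{eq:plus}, and any query set is worth at least as much in the old instance as in the new one.
\end{proof}

Next, sort each group by nondecreasing $l_i$ and split it into \emph{types} by the graded partition.

\begin{lemma}\label{lem:lower}
Raising each $l_i$ to the largest lower bound in its type is harmless.
\end{lemma}
\begin{proof}
The modification restricts the adversary, so $\rho^*$ does not decrease. To use a new strategy on the old instance, draw a residue modulo $1/\delta$ uniformly. In each group, ignore the items whose rank has this residue. Let the other items, in order, play the roles of the first items of the new group, and report the upper bound for all remaining roles.

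An item of rank $j$ receives a role of rank $j'\le j-\lfloor\delta j\rfloor$. The type of this role ends at rank at most $j'+\max\{1,\lfloor\delta j\rfloor\}-1\le j$. Hence the true weight of the item is admissible for its role. An optimal solution loses a $\delta$-fraction of its profit in expectation.
\end{proof}

A type $\tau$ now consists of $N_\tau$ items with common data $p_\tau,l_\tau,u_\tau$. We finally restrict its weights to the set $W_\tau$ consisting of $l_\tau$, $u_\tau$ and the powers of $1+\delta$ in $[l_\tau,u_\tau]\cap[\delta/n,1]$. We call the result a \emph{structured instance}. A \emph{cell} is a pair $(\tau,a)$ with $a\in W_\tau\setminus\{u_\tau\}$. An item lies in this cell if it has type $\tau$ and weight $a$.

\begin{lemma}\label{lem:structured}
The structured instance retains a $(1-O(\delta))$-fraction of $\rho^*$. For $\rho\ge1/(2n)$, $(\rho,1+\delta)$-competitive strategies for the structured instances yield a $((1-O(\delta))\rho,1+O(\delta))$-competitive strategy for the input. Moreover:
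\begin{enumerate}
\item[a)] The total number $k$ of types and cells is $(\delta^{-1}\log n)^{O(1)}$.
\item[b)] For $v\ge K(u)$, $x>0$ and $Z\ge2$, only $(\delta^{-1}\log Z)^{O(1)}$ types satisfy both $p_\tau\in[v/Z,vZ]$ and $N_\tau\in[x/Z,xZ]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The last step again restricts the adversary. To undo it, round each answer down to $W_\tau$. This does not decrease the benchmark, and a set of rounded weight at most $1+\delta$ has true weight at most $(1+\delta)(1+2\delta)$. Together with Lemmas~\ref{lem:profits}--\ref{lem:lower}, this proves the first two statements.

Property a) is immediate from the construction. In b), there are $O(\delta^{-1}\log Z)$ relevant classes. Each has $a\le2Z$ by Lemma~\ref{lem:upper}, and hence $O(\delta^{-1}\log(Z/\delta))$ groups. Each group has $O(\delta^{-1}\log Z)$ types of the stated size.
\end{proof}

\section{An Approximation Scheme for Unit Query Costs}
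\label{sec:scheme}

We now work with a structured instance, to which $\rho^*$ refers until Theorem~\ref{thm:main}. Put
\[
\Lambda=\lceil\delta^{-1}\log_2 n\rceil^{\kappa},\qquad
s=\begin{cases}\lfloor Q/\Lambda\rfloor&\text{if }Q\ge\Lambda^4,\\0&\text{otherwise,}\end{cases}
\qquad Q_1=Q-2ks.
\]
Here $\kappa$ is an absolute integer constant, large enough that
\begin{equation}\label{eq:lambda}
\Lambda\ge10k/\delta\qquad\text{and}\qquad e^{-\sqrt\Lambda}\le\delta n^{-2}\Lambda^{-20/\delta}.
\end{equation}
Note that $Q_1\ge Q/2$. If $s>0$, then $s\ge\Lambda^3$ and $Q\le2\Lambda s$.

A sum of independent Bernoulli or hypergeometric variables with mean at most $M$ deviates from its mean by more than $\gamma M$, where $0<\gamma\le1$, with probability at most $2e^{-\gamma^2M/3}$ \cite{hoeffding}. We apply this with $M\ge\Lambda$ and $\gamma\ge\delta/4$ to $O(nk)$ sums at a time. For large $\kappa$, the total failure probability is then at most $e^{-\sqrt\Lambda}$. This is what \emph{with high probability} means below.

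\subsection{Sampling}

We begin with two preparations. The first compares scenarios by their cell counts, and the second frees some queries.

\begin{lemma}\label{lem:thin}
Let a packing $X$ have $j_c$ improved items in each cell $c$. A scenario with at least $(1-\gamma)j_c$ items in each cell $c$ admits a packing of profit at least $(1-\gamma)p(X)$ that has no larger weight and no more improved items.
\end{lemma}
\begin{proof}
From each cell $c$ take $j_c$ items, or all of them if there are fewer. From each type add as many further items, with weight $u_\tau$, as $X$ has unimproved items of that type.
\end{proof}

\begin{lemma}\label{lem:reference}
There is a $\rho_0$-competitive strategy $\cA^*$ that makes at most $Q-3ks$ queries, where $\rho_0=(1-3\delta)\rho^*$.
\end{lemma}
\begin{proof}
Assume $s>0$, and note $3ks\le\delta Q$. Mute each item independently with probability $2\delta$. Follow an optimal strategy, but answer $u_i$ for a muted item without querying it. The expected value is at least $(1-2\delta)\rho^*\iK(w)$. The number of real queries is dominated by a binomial variable with parameters $Q$ and $1-2\delta$, so it is at most $(1-\delta)Q$ with high probability. Since $K(w)\le n\,\iK(w)$, stopping at this bound loses at most $e^{-\sqrt\Lambda}n\,\iK(w)\le\delta\rho^*\iK(w)$.
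\end{proof}

The strategy $\cA^*$ is used only in the analysis. Our own strategy starts with a \emph{sample}. It queries $s$ random items of each type with $N_\tau>2s$, and all items of the other types. Let $\wbar$ be the resulting safe weights. We compute a number $v$ with $K(\wbar)\le v\le2K(\wbar)$.

\begin{ntn}
\begin{itemize}
\item Types with $N_\tau>2s$ are \emph{open}. Their $N'_\tau=N_\tau-s$ unsampled items are \emph{hidden}. We put $r_\tau=\min\{1,Q/N'_\tau\}$.
\item A cell $c$ of an open type is \emph{dense} if it contains at least $\Lambda$ sampled items. We then write their number as $f_cs$. The other cells of open types are \emph{sparse}.
\item Hidden items in sparse cells are \emph{marked}. The strategy knows neither the number $d_\tau$ of marked items of type $\tau$ nor the number $n_c$ of hidden items in cell $c$.
\end{itemize}
\end{ntn}

\begin{lemma}\label{lem:sample}
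With high probability, the sample is \emph{good} in the following sense:
\begin{enumerate}
\item[a)] $|n_c/N'_\tau-f_c|\le\delta f_c$ for every dense cell $c$ of a type $\tau$,
\item[b)] $\sum_\tau r_\tau d_\tau\le\Lambda^5$,
\item[c)] if $s>0$, then $d_\tau\le\delta N'_\tau$ for every open type $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $s=0$, there are no dense cells, and $r_\tau d_\tau\le Q<\Lambda^4$ gives b). Let $s>0$. Let $z$ be the number of sampled items in a cell $c$, and let $\mu$ be its mean. With high probability, $|z-\mu|\le\frac\delta4\max\{\mu,\Lambda\}$ for all cells. For a dense cell this implies $|z-\mu|\le\delta z/2$, and so
\[
\Big|\frac{n_c}{N'_\tau}-\frac zs\Big|=\frac{N_\tau|\mu-z|}{sN'_\tau}\le\delta f_c.
\]
For a sparse cell it implies $\mu\le2\Lambda$, so $n_c\le\mu N_\tau/s\le4\Lambda N'_\tau/s$. Hence $r_\tau n_c\le8\Lambda^2$ and $n_c/N'_\tau\le4/\Lambda^2$. Summing over at most $k$ cells gives b) and c).
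\end{proof}

\subsection{A Linear Program for the Remaining Queries}

We fix the sample. From now on, our strategy queries the hidden items of each type in a uniformly random order. Draw $j$ uniformly from $\{1,\ldots,1/\delta\}$, and put
\[
Z=\Lambda^{10j},\qquad H=2\Lambda^5,\qquad V=3\Lambda^5Zv,\qquad P=\Lambda^{10}Zv.
\]
Let $\rho\in[1/(2n),1]$ be a target ratio. An open type is \emph{exposed} if $r_\tau>\Lambda\rho$, and \emph{remote} if $r_\tau<\rho/\Lambda$. Every other open type is
\[
\begin{array}{llll}
\text{\emph{low}}&\text{if }p_\tau<v/Z,\qquad&\text{\emph{core}}&\text{if }v/Z\le p_\tau\le Zv,\\[1mm]
\text{\emph{skipped}}&\text{if }Zv<p_\tau<P,\qquad&\text{\emph{high}}&\text{if }p_\tau\ge P.
\end{array}
\]
Exposed items are easy to find by random queries, and remote items are not worth searching for. Skipped items carry little profit on average over $j$. For low types, the sample already tells us what queries will yield. High items are so valuable that we will not need to react to finding one. Only the core types are queried adaptively. Note that high items have weight $\infty$ in $\wbar$, since $P>v$.

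\paragraph{Forecasts.}
A marked item of a core type $\tau$ with weight $a$ has the \emph{label} $(\tau,a)$ if $a\ge\delta/H$, and the label $(\tau,l_\tau)$ otherwise. For a vector $z$ indexed by labels, $|z_\tau|$ is the sum of its entries of type $\tau$, and $|z|$ is the sum of all entries. For low types we put $|z_\tau|=0$.

Let $m$ be an integer vector indexed by the low and core types, with $|z_\tau|\le m_\tau\le N'_\tau$. The \emph{forecast} $\omega(m,z)$ is the following scenario. Sampled items have their known weights. Among the hidden items of a low or core type $\tau$, there are $z_\lambda$ items in the cell $\lambda$ for each label $\lambda$ of $\tau$, and $\lfloor(m_\tau-|z_\tau|)f_c\rfloor$ further items in each dense cell $c$ of $\tau$. All other hidden items have their upper bound as weight.

Any set of at most $f_cs$ items of a dense cell $c$ that fits into the knapsack has profit at most $v$, because the sample contains a copy of it. Since $f_cQ\le2\Lambda f_cs$, we obtain
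\begin{equation}\label{eq:V}
K(\omega(m,z))\le v+2k\Lambda v+HZv\le V\qquad\text{if }|m|\le Q,\ |z|\le H.
\end{equation}

\paragraph{Policies.}
A \emph{policy} queries the core types in \emph{batches} of $g=\max\{1,s\}$ hidden items, where the last batch of a type may be smaller (compare the block-adaptive policies of \cite{bhalgat,fu}). For each item it observes only the label, or that the item is unmarked. Its \emph{state} $\sigma=(m,z)$ counts the queries per type and the observed labels. It must keep $|m|\le Q_1$, and it aborts if $|z|>H$.

Instead of querying another batch, the policy may \emph{stop} with an integer $t\in[0,Q_1-|m|]$. Consider the maximum of $K(\omega(m',z))$ over all $m'$ with $m\le m'\le N'$ and $|m'-m|\le t$. This is a problem as in Lemma~\ref{lem:dp}. Each type is a list, and an option fixes $m'_\tau$ (where applicable) and the number of lightest items of the type to be packed. We thus compute a vector $m'$ and a packing for $\omega(m',z)$ whose profit $\Phi(\sigma,t)$ is at least $1-\delta$ times the maximum. By~\eqref{eq:V},
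\begin{equation}\label{eq:Phi}
v/3\le\Phi(\sigma,t)\le V.
\end{equation}
On stopping, the policy extends its queries from $m$ to $m'$. It then spends at most $Q_1-|m|-t$ queries on high types, without looking at the answers.

Suppose that the hidden items have label counts $h$. A fixed sequence of observations that leads to $\sigma=(m,z)$ has probability
\[
\pi_h(\sigma)=\prod_{\tau\text{ core}}\frac{(N'_\tau-|h_\tau|)_{m_\tau-|z_\tau|}\ \prod_{\lambda\text{ label of }\tau}(h_\lambda)_{z_\lambda}}{(N'_\tau)_{m_\tau}},
\]
where $(a)_b$ is the falling factorial. As this depends only on $\sigma$, the sequence form of the game \cite{koller} can be aggregated by states. We use nonnegative variables $x(\sigma,\tau)$ for admissible batches, $\xi(\sigma,t)$ for stops, and $y_\tau(\sigma,t)$ for high types $\tau$. The constraints are
\begin{align}
&\sum_\tau x(\sigma,\tau)+\sum_t\xi(\sigma,t)=\mathbf 1_{\sigma=(0,0)}+\sum_{\sigma',\tau}\nu(\sigma',\tau,\sigma)\,x(\sigma',\tau),\label{lp:flow}\\
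&y_\tau(\sigma,t)\le N'_\tau\,\xi(\sigma,t),\qquad\sum_\tau y_\tau(\sigma,t)\le(Q_1-|m|-t)\,\xi(\sigma,t).\label{lp:high}
\end{align}
Here the multinomial coefficient $\nu(\sigma',\tau,\sigma)$ counts the observations for a batch of $\tau$ that lead from $\sigma'$ to $\sigma$. Define the linear forms
\[
\val_h=\sum_{\sigma,t}\pi_h(\sigma)\Phi(\sigma,t)\xi(\sigma,t),\qquad
q_{h,i}=\frac1{N'_\tau}\sum_{\sigma,t}\pi_h(\sigma)y_\tau(\sigma,t),
\]
where $i$ is a hidden item of a high type $\tau$.

\begin{lemma}\label{lem:policy}
Every randomized policy yields a solution of \eqref{lp:flow}--\eqref{lp:high}, and every solution yields a policy, such that the following holds for all $h$. The expected value of $\Phi$ at the stop (zero after an abort) is $\val_h$, and a hidden high item $i$ is queried with probability $q_{h,i}$.
\end{lemma}
\begin{proof}
Given a policy, consider all sequences of batches and observations that end in $\sigma$. For each, take the probability that the policy, when fed these observations, chooses these batches and then a batch of $\tau$. Let $x(\sigma,\tau)$ be the sum of these probabilities. Define $\xi$ likewise for stops, and $y_\tau$ by additionally weighting with the number of queries to $\tau$. These numbers do not depend on $h$ and satisfy the constraints. Multiplying by $\pi_h(\sigma)$ gives the claim.

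Conversely, in state $\sigma$ choose each move with probability proportional to its variable. By induction on $|m|$, this policy reproduces $x$ and $\xi$. At a stop, $y(\sigma,t)/\xi(\sigma,t)$ lies in the integral polytope $\{0\le y_\tau\le N'_\tau,\ \sum_\tau y_\tau\le Q_1-|m|-t\}$. We draw an integer point of this polytope with that mean.
\end{proof}

\paragraph{The benchmark constraints.}
Let $\eta=Z^{-3}$. Let $\cG$ be the set of label vectors $h$ that satisfy $|h_\tau|\le N'_\tau$ and $\sum_\tau r_\tau|h_\tau|\le\Lambda^5$, and whose nonzero entries have the form $\lceil(1+\eta)^i\rceil$ with integers $i\ge0$. Let $\omega_h$ be the forecast $\omega(N',h)$, with all hidden items of remote and high types set to their \emph{lower} bounds. The program (LP($\rho$)) consists of \eqref{lp:flow}, \eqref{lp:high} and
\begin{equation}\label{lp:bench}
\val_h+\sum_{i\in X\text{ high}}q_{h,i}\,p_i\ \ge\ \rho\,p(X)\qquad\forall h\in\cG,\ X\text{ feasible for }\iK(\omega_h).
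\end{equation}

\begin{lemma}\label{lem:solve}
In time $2^{(1/\delta)^{O(1)}}$ times a polynomial in the input length, we can either show that (LP($\rho$)) is infeasible, or find a solution of \eqref{lp:flow}--\eqref{lp:high} that satisfies \eqref{lp:bench} with right-hand sides $(1-\delta)\rho\,p(X)$.
\end{lemma}
\begin{proof}
A core type has $N'_\tau\le\Lambda Q/\rho$. If $r_\tau<1$, then $N'_\tau\ge Q/(\Lambda\rho)$. If $r_\tau=1$, then $\rho\ge1/\Lambda$ and $N'_\tau\ge s+1\ge Q/\Lambda^4\ge Q/(\Lambda^5\rho)$. So $N_\tau$ is within a factor $Z$ of $Q/\rho$. Each core type has $O(\delta^{-1}\log\Lambda)$ labels. By Lemma~\ref{lem:structured}b), the number $D$ of core types and labels is therefore $(\delta^{-1}\log\Lambda)^{O(1)}$.

Each $m_\tau$ takes at most $\Lambda^4+2$ values, each $z_\lambda$ at most $H+1$, and each $h_\lambda$ at most $O(Z^3\log n)$. Hence the number of states and the size of $\cG$ are at most
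\[
Z^{O(D)}\le\exp\big(\delta^{-O(1)}+(\log\log 4n)^{O(1)}\big)\le2^{(1/\delta)^{O(1)}}n.
\]

To separate \eqref{lp:bench} for a given $h$, give each hidden high item the profit $(\rho-q_{h,i})p_i$ and every other item the profit $\rho p_i$, and discard items of negative profit. Apply Lemma~\ref{lem:dp} with accuracy $\delta$ to this improvable knapsack problem. If the result exceeds $\val_h$, we have a violated constraint. Otherwise all constraints for $h$ hold in the relaxed form. We run the ellipsoid method \cite{gls} with this oracle until a point is accepted. If none is accepted, all answers were valid separating constraints, and the program is infeasible.
\end{proof}

\subsection{Feasibility}

The next lemma shows that the restricted form of a policy costs almost nothing. Its key step is that even a fully adaptive strategy gains little from the answers for high items.

\begin{lemma}\label{lem:feasible}
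There is an absolute constant $\kappa'$ such that (LP($\rho$)) is feasible whenever $\rho\le(1-\kappa'\delta)\rho_0$.
\end{lemma}
\begin{proof}
For $h\in\cG$ we define a random scenario $w_h$. Sampled items have their known weights. The hidden weights of each open type form a random sequence, independently for different types:
\begin{itemize}
\item In a remote type, $e_\tau=\min\{N'_\tau,\lfloor2v/(\rho p_\tau)\rfloor\}$ uniformly random positions get the weight $l_\tau$.
\item In a core type, the labels counted by $h$ are placed at uniformly random distinct positions, and these get the weights of their labels.
\item Each unlabeled position of a low or core type independently falls into each dense cell $c$ of that type with probability $f_c$.
\item All remaining positions get the weight $u_\tau$.
\end{itemize}
The sequences are exchangeable. So we may assume that the $i$th query of $\cA^*$ to a hidden item of a type receives the $i$th entry of its sequence. In particular, only the first $Q$ entries can be seen, and a uniformly random position is among them with probability $r_\tau$. Let $\val^*_h$ be the expected value of $\cA^*$ on $w_h$. For a hidden high item $i$, let $q^*_{h,i}$ be the expected fraction of the hidden items of its type that $\cA^*$ queries.

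Let $Y$ be the knapsack optimum when the sample and the first $Q$ entries of every sequence are revealed. The revealed items among the $e_\tau$ chosen positions of the remote types have expected total profit at most
\begin{equation}\label{eq:remote}
k\cdot\frac\rho\Lambda\cdot\frac{2v}\rho\le\delta v.
\end{equation}
In expectation, at most $\Lambda^5$ labels are revealed. Treating the dense cells as for~\eqref{eq:V}, we get
\begin{equation}\label{eq:Y}
\val^*_h\le\E Y\le v+\delta v+k(2\Lambda+1)v+\Lambda^5Zv\le V.
\end{equation}

\medskip\noindent\emph{Step 1: A policy that imitates $\cA^*$.}
The policy simulates $\cA^*$. It takes the labels of core entries from real batches, opening a new batch when the previous one of that type is used up. It generates everything else internally by the rules above. This does not require knowledge of $h$. When $\cA^*$ ends, the policy stops with $t$ equal to the number of simulated queries to hidden low items. It then queries as many hidden items of each high type as $\cA^*$ did. Batching wastes at most $ks$ queries, so the budget $Q_1$ suffices. Consider the solution of \eqref{lp:flow}--\eqref{lp:high} that Lemma~\ref{lem:policy} assigns to this policy.

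Fix $h\in\cG$. With high probability, the first $Q$ entries of all sequences contain at most $H$ labels, so the policy does not abort. Also with high probability, the following holds for every dense cell $c$ of a low or core type and every prefix of its sequence. If the prefix has $L$ unlabeled entries, then these entries and the sample together contain
\begin{equation}\label{eq:count}
(1\pm\delta)f_c(L+s)
\end{equation}
items of $c$. Here we use $f_cs\ge\Lambda$.

Suppose that both events occur, and let the policy stop in $\sigma=(m,z)$. Let $m'$ agree with $m$ on core types and count the simulated queries on low types. By \eqref{eq:count} and Lemma~\ref{lem:thin}, the value of $\cA^*$, apart from the items counted in~\eqref{eq:remote}, is at most $(1+O(\delta))K(\omega(m',z))\le(1+O(\delta))\Phi(\sigma,t)$. If one of the events fails, this part of the value is at most $v+nZv$, which contributes $O(\delta)v$ in expectation by~\eqref{eq:lambda}. Since $\val_h\ge v/4$ by~\eqref{eq:Phi}, we conclude
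\begin{equation}\label{eq:imitate}
\val_h\ge(1-O(\delta))\val^*_h,\qquad q_{h,i}\ge q^*_{h,i}-e^{-\sqrt\Lambda}\ge q^*_{h,i}-\delta\rho.
\end{equation}

\medskip\noindent\emph{Step 2: Planting high items.}
For a set $T$ of hidden high items, let $w_{h,T}$ arise from $w_h$ by planting the weights $l_i$, $i\in T$, at uniformly random distinct positions in the sequences of their types. Write $q^*(T)=\sum_{i\in T}q^*_{h,i}p_i$ and $\theta=1+\lfloor\delta/(\Lambda^2\rho)\rfloor$. We claim that
\begin{equation}\label{eq:plant}
\rho_0\,\E\,\iK(w_{h,T})\le\val^*_h+q^*(T)+2\delta\rho\,p(T)\qquad\text{if }|T|\le\theta.
\end{equation}

Run $\cA^*$ on $w_h$ and on $w_{h,T}$ with the same random choices. The runs agree until a planted position is reached. Some planted position is among the first $Q$ of its sequence with probability at most $|T|\Lambda\rho$, and this event is independent of $Y$. So in the second run, the items that are not planted contribute at most $\val^*_h+|T|\Lambda\rho V$ in expectation.

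If the planted item $i$ is found, there are two possibilities. Either the first run also reaches its position, which has probability $q^*_{h,i}$. Or both $i$ and another planted item lie among the first $Q$ positions of their sequences, which has probability at most $(|T|-1)(\Lambda\rho)^2\le\delta\rho$. Finally, $|T|\Lambda\rho V\le\Lambda\rho(V/P)p(T)\le\delta\rho\,p(T)$. As $\cA^*$ is $\rho_0$-competitive, \eqref{eq:plant} follows.

\medskip\noindent\emph{Step 3: The benchmark.}
Let $X$ be feasible for $\iK(\omega_h)$. Let $S$ be its set of high items, and $R$ its set of improved hidden remote items. Place the items of $R$ at random hidden positions of their types, and set all other weights to their upper bounds. On this scenario, the guarantee of $\cA^*$ gives $\rho\,p(R)\le v+(\rho/\Lambda)p(R)$. Hence $p(R)\le2v/\rho$, and $R$ has at most $e_\tau$ items of each type $\tau$. By \eqref{eq:count} for the full sequences and Lemma~\ref{lem:thin},
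\begin{equation}\label{eq:model}
\E\,\iK(w_{h,S})\ge(1-O(\delta))p(X).
\end{equation}
We claim that
\begin{equation}\label{eq:goal}
\val^*_h+q^*(S)\ge(1-O(\delta))\rho_0\,p(X).
\end{equation}
For $|S|\le\theta$, this follows from \eqref{eq:plant} and \eqref{eq:model}. Otherwise, consider any $T\subseteq S$ with $|T|=\theta$. We have $\iK(w_{h,T})\ge p(T)$, and \eqref{eq:Y} gives
\[
\val^*_h\le V\le\delta^2P/\Lambda^2\le\delta\rho\theta P\le\delta\rho\,p(T).
\]
So \eqref{eq:plant} yields $q^*(T)\ge(1-3\delta)\rho_0\,p(T)$. Averaging over all such $T$, we get $q^*(S)\ge(1-3\delta)\rho_0\,p(S)$. The first case, applied to $X\setminus S$, gives $\val^*_h\ge(1-O(\delta))\rho_0\,p(X\setminus S)$. The sum of these two inequalities is~\eqref{eq:goal}.

For a suitable $\kappa'$, \eqref{eq:imitate} and \eqref{eq:goal} imply~\eqref{lp:bench}.
\end{proof}

\subsection{The Strategy}

Algorithm~\ref{alg:main} combines the pieces. It makes at most $2ks+Q_1=Q$ queries.

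\begin{algorithm}[ht]
\caption{Query strategy for structured instances}\label{alg:main}
\begin{algorithmic}[1]
\Require A structured instance, and $\delta$.
\State Query the sample. Determine $v$ and the dense cells.
\State Draw $j$ uniformly from $\{1,\ldots,1/\delta\}$, and set $Z=\Lambda^{10j}$.
\State Apply Lemma~\ref{lem:solve} to all powers $\rho$ of $1+\delta$ in $[1/(2n),1]$. Keep the largest $\rho$ for which a solution is returned.
\State With probability $\delta$, choose an open type $\tau$ uniformly (if there is one), and query $\min\{N'_\tau,Q_1\}$ random hidden items of it.\label{step:random}
\State Otherwise, follow the policy given by the solution and Lemma~\ref{lem:policy}.\label{step:policy}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sound}
Algorithm~\ref{alg:main} is $((1-O(\delta))\rho^*,1+\delta)$-competitive.
\end{lemma}
\begin{proof}
Fix a scenario $w$ and an optimal solution $X^*$ of $\iK(w)$. By Lemma~\ref{lem:feasible}, the algorithm always obtains $\rho\ge(1-O(\delta))\rho^*$. Condition on a good sample and on $j$, and let $F$ be the conditional expectation of $K_{1+\delta}(w^A)$. Note that $F\ge v/2$.

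We remove three sets from $X^*$ and call the remainder $X'$:
\begin{itemize}
\item The set $X_1$ of items with profit in $(Zv,P)$.
\item The set $X_2$ of hidden items of exposed types. Step~\ref{step:random} queries each of them with probability at least $\delta r_\tau/(2k)\ge\rho$. So this step contributes at least $\rho\,p(X_2)$ to $F$.
\item The set $X_3$ of marked items of low types. Lemma~\ref{lem:sample}b) gives $p(X_3)\le\Lambda^5(\Lambda/\rho)(v/Z)\le\delta v/\rho$.
\end{itemize}
Let $S$ be the set of high items in $X'$. Let $h^*$ be the true vector of label counts, and round it down to $h\in\cG$ with $(1-\eta)h^*\le h\le h^*$. This is possible by Lemma~\ref{lem:sample}b).

In $X'$, lower the weights of improved marked core items to their labels, and those of improved hidden remote and high items to their lower bounds. By Lemma~\ref{lem:sample}a) and c), a dense cell $c$ of a low or core type contains at most $f_c(s+(1+\delta)N'_\tau)$ items in $w$, and at least $f_c(s+(1-\delta)N'_\tau)-1$ unlabeled items in $\omega_h$. The construction of Lemma~\ref{lem:thin} therefore gives a feasible solution for $\iK(\omega_h)$ of profit at least $(1-3\delta)p(X')$, with as many items of each high type as $S$. By Lemma~\ref{lem:solve},
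\begin{equation}\label{eq:rounded}
\val_h+\sum_{i\in S}q_{h,i}p_i\ge(1-4\delta)\rho\,p(X').
\end{equation}

Couple the runs of the policy for $h^*$ and $h$ by erasing $h^*_\lambda-h_\lambda$ random copies of each label $\lambda$. The runs differ only if an erased label lies among the first $Q$ positions of its type. This has probability at most $\eta\Lambda^5$. At any stop, $\Phi\le V$, and a given high item is queried with probability at most $r_\tau\le\Lambda\rho$. Therefore
\begin{equation}\label{eq:couple}
\val_{h^*}\ge\val_h-\delta v,\qquad q_{h^*,i}\ge q_{h,i}-\delta\rho.
\end{equation}

It remains to realize these values by an actual packing in Step~\ref{step:policy}. By Lemma~\ref{lem:sample}a), with high probability the sample and the first $L$ hidden items of a type together contain at least $(1-3\delta)f_c(L+s)$ items of each of its dense cells $c$, for all $L$. At a stop, Lemma~\ref{lem:thin} then gives a packing of profit at least $(1-3\delta)\Phi$, in which the marked items counted by $z$ have the weights of their labels. There are at most $H$ of them, and each is heavier than its label by at most $\delta/H$. So the safe weight of this packing is at most $1+\delta$. The exceptional event costs at most $e^{-\sqrt\Lambda}V\le\delta v$.

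The queried items of $S$ form a second feasible packing. Its profit $U$ is either zero or at least $P\ge\Phi/\delta$. Hence the better of the two packings has profit at least $(1-3\delta)(\Phi+U)$. By Lemma~\ref{lem:policy}, $\E(\Phi+U)=\val_{h^*}+\sum_{i\in S}q_{h^*,i}p_i$. With \eqref{eq:rounded} and \eqref{eq:couple}, we obtain
\[
F\ge\rho\,p(X_2)+(1-O(\delta))\rho\,p(X')-O(\delta)v.
\]
Using $\rho\,p(X_3)\le\delta v$ and $v\le2F$, this gives
\[
F\ge(1-O(\delta))\rho^*\big(p(X^*)-p(X_1)\big).
\]
The intervals $(Zv,P)$ are disjoint for different $j$, so $p(X_1)$ is at most $\delta p(X^*)$ on average over $j$. As the sample is good with high probability, the lemma follows.
\end{proof}

We now return to the original instance.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given an instance and $\eps\in(0,1)$, has the following properties in every scenario $w$. It queries a set $A$ of at most $Q$ items and returns a packing $X$ with
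\[
w^A(X)\le(1+\eps)B\qquad\text{and}\qquad\E\,p(X)\ge(1-\eps)\,\rho^*\,\iK(w).
\]
Its running time is $2^{(1/\eps)^{O(1)}}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
Let $\delta$ be a sufficiently small multiple of $\eps$ with $1/\delta$ integral. Run Algorithm~\ref{alg:main} through the reduction of Lemma~\ref{lem:structured}. By Lemma~\ref{lem:sound}, the resulting strategy is $((1-O(\delta))\rho^*,1+\eps)$-competitive. Return a $(1-\delta)$-approximate solution of $K_{1+\eps}(w^A)$. The running time is dominated by $O(\delta^{-1}\log n)$ applications of Lemma~\ref{lem:solve}.
\end{proof}

\begin{remark}
The packing $X$ can be repaired to respect the capacity exactly. Let $\eps\le1/2$, and suppose that $X$ does not fit.
\begin{itemize}
\item Sort $X$ by nonincreasing profit per safe weight, and keep the longest prefix that fits. Its profit is at least $p(X)/(1+\eps)-p_{\max}$. If $u_i\le\gamma B$ for all $i$, it is also at least $(1-\gamma)p(X)/(1+\eps)$.
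\item Sort $X$ by nonincreasing safe weight, and take the shortest prefix of weight at least $B/2$. Both this prefix and its complement fit, and one of them has profit at least $p(X)/2$.
\end{itemize}
After rescaling $\eps$, this gives the second and third lines of Table~\ref{tab:results}.
\end{remark}

\section{A Constant Factor for Arbitrary Query Costs}
\label{sec:costs}

We now let a query of item $i$ cost $c_i\le C$, and give both the strategy and the improvable problem the budget $C$. We define $\rho^*$ accordingly. Here we lose a constant factor, but need neither adaptivity nor extra capacity. The idea is to let the adversary choose the weights independently, so that the usual linear bound from stochastic probing \cite{guha,gupta} applies. Let $\mathcal S$ be the family of sets $S$ with $l(S)\le1$ and $c(S)\le C$.

\begin{lemma}\label{lem:marginals}
There is a vector $q\in[0,1]^n$ with $\sum_ic_iq_i\le C$ and
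\[
K(u)+\sum_{i\in S}q_ip_i\ge\frac{\rho^*}7\,p(S)\qquad\forall S\in\mathcal S.
\]
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to satisfy the inequality on average for each distribution on $\mathcal S$. Let $x_i$ be the marginals of such a distribution. Put each item into a set $R$ independently with probability $x_i$. Let $w_i=l_i$ on $R$, and $w_i=u_i$ elsewhere.

Let $a_i=\max\{l_i,c_i/C\}\le1$. First fit splits $R$ into at most $1+2a(R)$ members of $\mathcal S$, so $\iK(w)\ge p(R)/(1+2a(R))$. Since $\E[a(R)\mid i\in R]\le3$, Jensen's inequality gives $\E\,\iK(w)\ge\frac17\sum_ix_ip_i$.

Let $q_i$ be the probability that an optimal strategy queries $i$. Then $\sum_ic_iq_i\le C$. The event $i\in A$ is independent of the event $i\in R$, and $K(w^A)\le K(u)+p(A\cap R)$. Hence $K(u)+\sum_ix_iq_ip_i\ge\frac{\rho^*}7\sum_ix_ip_i$.
\end{proof}

\begin{theorem}
For arbitrary query costs, there is a randomized polynomial-time algorithm that makes all queries at once, respects the capacity and the budget, and has expected profit at least $\rho^*\iK(w)/23$ in every scenario.
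\end{theorem}
\begin{proof}
Separating the inequalities of Lemma~\ref{lem:marginals} is a two-dimensional knapsack problem, which has a PTAS \cite{frieze}. Fix a small constant $\delta$, approximate $K(u)$ from above, and search for $\rho^*\in[1/n,1]$ on a geometric grid. As in Lemma~\ref{lem:solve}, we find a vector $q$ within the budget that satisfies the inequalities up to a factor $1-O(\delta)$.

Sort the items by nonincreasing cost, and assign them consecutive intervals of lengths $q_i$, starting at $0$. Select the items whose intervals contain one of $\alpha,\alpha+1,\ldots$, with $\alpha$ uniform in $[0,1)$. For $j\ge1$, the item at $\alpha+j$ costs at most the average cost over $[j-1,j)$. So all selected items but the first cost at most $\sum_ic_iq_i\le C$ together. Query either the first selected item or all the others, each with probability $1/2$.

Let $F=\E K(w^A)$, and let $S\in\mathcal S$ be the set of improved items in an optimal solution of $\iK(w)$. Then $F\ge K(u)$ and $F\ge\frac12\sum_{i\in S}q_ip_i$. Thus
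\[
\iK(w)\le K(u)+p(S)\le F+(1+O(\delta))\frac{21F}{\rho^*}\le(22+O(\delta))\frac F{\rho^*}.
\]
Lemma~\ref{lem:dp} supplies the final packing.
\end{proof}

\section{Extensions and Conclusion}
\label{sec:conclusion}

We turned the approximation scheme for the improvable knapsack problem into a query strategy that is nearly optimal on every instance. The improvable problem enters twice. It spends the queries whose outcome can be forecast from a sample, and it finds the adversary's best reply in the linear program. Since $C$ was arbitrary in Theorem~\ref{thm:main}, the result also covers the comparison with full information.

Three questions remain open.
\begin{itemize}
\item We did not achieve the factor $1-\eps$ with exact capacity on all instances. Lemmas~\ref{lem:profits}--\ref{lem:lower} do not change the capacity. The extra room is used only to round the answers to finitely many weights and labels.
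\item For arbitrary costs we have only a constant factor. Grouping by rank does not carry over directly, because items of equal profit are no longer linearly ordered when they differ in both lower bound and cost.
\item The scheme is far from practical, and we do not know whether its dependence on $1/\eps$ can be made polynomial.
\end{itemize}

\end{document}
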